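# Manipulation-Proof Audits without Cryptography: Interaction Cannot Replace Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who depends on a provider for a model's predictions needs some independently verified predictions, called canaries, to detect manipulation. Oblivious audits make canaries more effective by cryptographically binding the provider to the labels of a large candidate set. We ask whether a dialogue with the provider, with any questions and any number of rounds, can do the same without cryptography. We prove that it cannot. Our criterion is the average demographic parity gap over many overlapping pairs of groups, audited at tolerance $\varepsilon$ on $N$ candidates. An oblivious audit needs $O(\varepsilon^{-2})$ labels and a constant number of canaries. In contrast, every unconditionally sound audit needs $\Omega(1/\varepsilon)$ canaries unless the provider sends $\varepsilon^{O(1)}N$ bits. The canary bound is tight, since the plain black-box audit attains it. In the language of interactive proofs of proximity, this is a linear communication lower bound for a gap problem that is testable with a number of queries independent of $N$.

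## 1 Introduction

External audits are meant to establish how a deployed model behaves, yet most of their evidence comes from the party being audited. A provider that recognizes an audit can report predictions that its users never receive. The auditor's defense is to check some of the reports against *canaries*, whose true predictions it has learned by other means. Canaries are expensive, so their number is a natural measure of the cost of an audit.

Godinot, Azogagh, Ferry and Gambs (2026) recently proposed RESPIR, a protocol meant to get more out of each canary. The provider labels a large candidate set and commits to the result. The auditor then reads a few entries through verifiable Private Information Retrieval (PIR). They compare this protocol with the black-box audit, in which labels are requested in the clear.

A regulator can, however, ask for much more than labels. It can demand subgroup counts, random checksums of the table of predictions, or answers to follow-up challenges. The theory of interactive proofs shows that such dialogues can be very powerful, and they rest on no computational assumption. This raises our question: *can the canaries saved by an oblivious audit also be saved without cryptography?* One trivial way is to have the provider hand over the whole table. We show that, for a group fairness criterion, every other way also requires communication linear in the size of the table. Our contributions are the following.

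- We exhibit a criterion for which RESPIR saves an unbounded factor. For the average parity gap over a random family of overlapping groups, it needs $O(1)$ canaries however small the tolerance $\varepsilon$ is (Proposition 2).
- We prove that every audit that is sound against unbounded providers needs $\Omega(1/\varepsilon)$ canaries or linear communication (Theorem 1). The auditor may use private coins, adaptive canaries, any number of rounds and arbitrarily long messages.
- We show that the black-box audit meets this bound (Proposition 1). Below linear communication, interaction therefore saves at most a constant factor.

| Audit | Obtained from the provider | Canaries |
|---|---|---|
| Black-box | $O(\varepsilon^{-2})$ labels | $O(1/\varepsilon)$ |
| **Any unconditionally sound audit** | **up to $c\,\varepsilon^{36}N$ bits** | $\Omega(1/\varepsilon)$ |
| Full disclosure | $N$ labels | $O(1)$ |
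| RESPIR | a commitment and $O(\varepsilon^{-2})$ labels | $O(1)$ |

Here and below, $c>0$ and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Outline.** Section 2 reviews related work. Section 3 defines the game and analyzes the black-box and oblivious audits. Section 4 establishes the lower bound, and Section 5 discusses its scope. The appendices contain the detailed proofs of the intermediate results.

## 2 Background & Related Work

### 2.1 Audits and Manipulations

*Manipulating audits.* Providers can fake fairness by selecting the data (Fukuchi, Hara and Maehara 2020), by changing the model after the audit (Yan and Zhang 2022), or by altering their answers (Garcia Bourrée et al. 2025). We study the last threat. Fairness requirements over many overlapping groups were advocated by Kearns et al. (2018).

*Hiding the audit set.* RESPIR relies on VeriSimplePIR (de Castro and Lee 2024), which both hides the queries and binds the provider to one table. Committing to a long string and then inspecting a few entries goes back to Kilian (1992). For i.i.d. samples under a corruption budget, Blanc and Valiant (2025) show that hiding the sample is worth at most a polynomial factor in sample size. Our audit sets are unions of groups and are not i.i.d.

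### 2.2 Related Work on Proofs of Proximity

An audit with canaries is an instance of an *interactive proof of proximity* (Rothblum, Vadhan and Wigderson 2013), with canaries as the verifier's queries. Two lines of work are relevant.

*(1) Protocols.* Properties in uniform NC have such proofs with about $k$ queries and $\tilde O(N/k)$ communication (Rothblum, Vadhan and Wigderson 2013; Rothblum and Rothblum 2020). Goldberg and Rothblum (2022) delegate a tester's queries to the prover and hide trusted samples among them, as a black-box audit does. Couteau, Melissaris and Paris (2026) apply proofs of proximity to model evaluation.

*(2) Lower bounds.* Kalai and Rothblum (2015) show that the above trade-off is essentially optimal under a strong cryptographic assumption. Unconditional bounds are known for few rounds (Rothblum, Vadhan and Wigderson 2013; Gur and Rothblum 2017) and for random properties (see Wood 2026). Closest to our work, Bouland, Huang, Natarajan, Shalit and Tal (2026) rule out efficient many-round proofs for the Forrelation problem; see also Oral and Podder (2026). They approximate the prover's optimal value by a smooth convex function, and our proof also starts by smoothing that value.

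These lower bounds concern problems for which queries and communication cannot both be small. They do not apply here, because our problem can be solved with $O(\varepsilon^{-2})$ queries and no prover at all. To our knowledge, no linear communication bound was known for such a problem.

## 3 The Interactive Auditing Game

### 3.1 Auditing Overlapping Groups

Let $C$ be a candidate set of size $N$. A model is identified with its *table* of predictions $h\in\{0,1\}^C$. A *comparison* $T$ is a pair $(T_0,T_1)$ of disjoint groups of $s$ candidates each, and we also write $T$ for $T_0\cup T_1$. Given a public family of $M$ comparisons, define

$$
d_T(h)=\frac1s\sum_{x\in T_1}h(x)-\frac1s\sum_{x\in T_0}h(x),
\qquad
u(h)=\frac1M\sum_T|d_T(h)|.
$$

Thus $d_T$ is a demographic parity gap and $u$ is the average absolute gap.

An *audit* is a finite interactive protocol, in which the transcript so far determines who speaks next. The provider knows $h$ and sends at most $b$ bits in total. The auditor has private coins and can look up $h(x)$ at up to $k$ points, its canaries. It may choose them adaptively and at any time, without the provider seeing the lookups. It finally outputs Pass or Fail.

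Let $p^*(h)$ be the largest passing probability over all provider strategies. The audit is *unconditionally valid* if

$$
u(h)\le\varepsilon\ \Longrightarrow\ p^*(h)\ge\tfrac23,
\qquad
u(h)\ge2\varepsilon\ \Longrightarrow\ p^*(h)\le\tfrac13. \tag{1}
$$

In other words, a fair provider can pass, and a provider cannot hide half of its unfairness.

We use the following parameters throughout. Fix an integer $r\ge1$ and set

$$
s=10^4r,\qquad \varepsilon=\tfrac16\sin(r^{-1/2})\cos^{r-1}(r^{-1/2}).
$$

Since $0.84z\le\sin z\le z$ on $[0,1]$ and $\cos z\ge1-z^2/2$, we have $\frac1{15\sqrt r}\le\varepsilon\le\frac1{6\sqrt r}$. Hence $r$ and $s$ are $\Theta(\varepsilon^{-2})$. Let $N\ge s^{18}$ be a multiple of $2s$.

Draw $r$ independent uniform partitions of $C$ into blocks of size $2s$, and split each block uniformly into two groups. This gives $M=Nr/(2s)$ comparisons, with every candidate in exactly $r$ of them.

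**Lemma 1 (Typical families).** *With probability at least $0.9$, the following hold.*

*(a) Every $A\subseteq C$ with $|A|\le N/s^4$ satisfies $\sum_T(|T\cap A|-1)_+\le2|A|$.*

*(b) For every $z\in\{-1,0,1\}^C$ and every set $\mathcal R$ of comparisons,*

$$
\frac1M\sum_{T\in\mathcal R}|d_T(z)|\le150\,\varepsilon\sqrt{\min\{|\mathcal R|/M,\ |\operatorname{supp}z|/N\}}.
$$

*(c) Let $e_T$ count the ordered pairs of distinct points of $T$ that share another comparison. Then $\sum_Te_T\le sM$.*

The proof is in Appendix A. From now on, we fix any family with these properties.

### 3.2 Black-Box and Oblivious Audits

Both audits use the same estimator. Put $H=10\cdot150^2$, sample $m$ comparisons independently and uniformly, and let $\hat u(g)$ be the sample average of $\min\{|d_T(g)|,H\varepsilon\}$.

Suppose that a fraction $\varphi$ of the comparisons have $|d_T(g)|>H\varepsilon$. Lemma 1(b) gives $H\varphi\le150\sqrt\varphi$, so these comparisons contribute at most $150\varepsilon\sqrt\varphi\le\varepsilon/10$ to $u(g)$. By Hoeffding's inequality, there is thus an absolute constant $m$ such that, for every fixed table $g$,

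$$
\Pr\big[u(g)-0.2\varepsilon\le\hat u(g)\le u(g)+0.1\varepsilon\big]\ge0.9. \tag{2}
$$

**Proposition 1 (Black-box audit).** *There is an unconditionally valid audit in which the provider sends $O(\varepsilon^{-2})$ labels and the auditor uses $\lceil10/\varepsilon\rceil$ canaries.*

*Proof.* The auditor requests the $2sm$ labels needed to compute $\hat u$, and checks $\lceil10/\varepsilon\rceil$ independent uniformly chosen answers. It outputs Pass if these are correct and the reported estimate is at most $1.2\varepsilon$. By (2), an honest provider with $u(h)\le\varepsilon$ passes with probability at least $0.9$.

If $u(h)\ge2\varepsilon$, the true estimate is at least $1.8\varepsilon$ with probability at least $0.9$. One false answer moves it by at most $1/(sm)$, so passing then requires a fraction $0.3\varepsilon$ of false answers. The canaries miss all of them with probability at most $e^{-3}$. ∎

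For RESPIR we use the guarantee supplied by its commitment: the provider fixes a table $g$, possibly different from $h$, before the audit set is drawn.

**Proposition 2 (RESPIR audit).** *Against a provider bound to a table, (1) can be achieved with $O(\varepsilon^{-2})$ retrieved labels and $O(1)$ canaries.*

*Proof.* Let $\kappa=300^{-2}$. The audit set consists of the $m$ sampled comparisons and $3/\kappa$ canaries drawn uniformly from $C$. The auditor outputs Pass if $\hat u(g)\le1.2\varepsilon$ and $g$ is correct on the canaries. An honest provider with $u(h)\le\varepsilon$ passes by (2).

Suppose that $u(h)\ge2\varepsilon$. If $g$ and $h$ differ on more than $\kappa N$ points, the canaries miss all of them with probability at most $e^{-3}$. Otherwise, Lemma 1(b) with $z=g-h$ gives $u(g)\ge u(h)-\varepsilon/2\ge1.5\varepsilon$. Then $\hat u(g)\ge1.3\varepsilon$ with probability at least $0.9$. ∎

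The same proof covers full disclosure, in which the provider sends $g$ in the clear.

**Why several comparisons are needed.** With a single comparison, no protocol achieves this saving. Let $h$ equal $1$ on a random $2\varepsilon$ fraction of $T_1$ and $0$ elsewhere, and let the provider act as it would for the all-zero table. The run differs from an all-zero run with probability at most $2\varepsilon k$, so $k\ge1/(6\varepsilon)$, with or without cryptography. With overlapping comparisons, each gap is cheap to repair on its own, but halving their average requires flipping a constant fraction of the table.

## 4 Auditing without Cryptography

### 4.1 A Family of Models

We interpolate between fair and unfair models with a parameter $\alpha\in[0.1,0.9]$. Independently for each comparison $T$, draw a uniform sign $y_{T,0}$. Set $y_{T,1}=-y_{T,0}$ with probability $\alpha$, and $y_{T,1}=y_{T,0}$ otherwise. With independent uniform variables $U_x\in[0,1]$, put

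$$
h(x)=\mathbf 1\{U_x\le\nu_x(y)\},\qquad
\nu_x(y)=\frac12+\frac14\sin\Big(\frac1{\sqrt r}\sum_{(T,a):\,x\in T_a}y_{T,a}\Big).
$$

Call the resulting law $\mu_\alpha$. Each sign slightly favors or disfavors one group, and a comparison is biased when its two signs disagree.

**Lemma 2 (Fair and unfair endpoints).** *Under $\mu_{0.1}$, we have $u(h)\le\varepsilon$ with probability at least $0.99$. Under $\mu_{0.9}$, we have $u(h)\ge2\varepsilon$ with probability at least $0.99$.*

The proof is in Appendix B.

### 4.2 Manipulation Difficulty Analysis

**Theorem 1 (Interaction cannot replace commitment).** *Every unconditionally valid audit in which the provider sends at most $N/s^{18}=\Theta(\varepsilon^{36}N)$ bits uses $\Omega(1/\varepsilon)$ canaries.*

*Proof.* We may assume that $k\le s$, since $s\ge1/\varepsilon$. Let $\Phi$ be the function given by Theorem 2 below, and note that it takes values in $[-0.07,0.70]$. By (1), $\Phi(h)\ge0.44$ when $u(h)\le\varepsilon$, and $\Phi(h)\le0.30$ when $u(h)\ge2\varepsilon$. Lemma 2 then gives

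$$
\mathbb E_{\mu_{0.1}}\Phi\ge0.43,\qquad \mathbb E_{\mu_{0.9}}\Phi\le0.31.
$$

By Theorem 2, these expectations differ by $O(k/\sqrt r)$. Hence $k=\Omega(\sqrt r)=\Omega(1/\varepsilon)$. ∎

**Illustrative example.** Fix any canary budget at least as large as the constant in Proposition 2. Choose $\varepsilon$ small enough and let $N$ grow. RESPIR then succeeds by reading a constant number of labels. Every unconditionally valid audit with the same budget needs $\Omega(N)$ bits from the provider, with a constant depending on $\varepsilon$.

#### Intermediate Stability Result

**Theorem 2 (Stability of the provider's value).** *For every protocol with $k\le s$ and $b\le N/s^{18}$, there is a function $\Phi$ on tables such that*

$$
\ln(1+p^*(h))-0.07\le\Phi(h)\le\ln(1.01+p^*(h)) \tag{3}
$$

*and, for all $\alpha\in[0.1,0.9]$,*

$$
\Big|\frac{d}{d\alpha}\mathbb E_{\mu_\alpha}\Phi\Big|=O\Big(\frac k{\sqrt r}\Big).
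$$

The proof is in Appendix C, and we describe its idea here. The derivative is a sum over comparisons, and each term measures the joint effect of changing the two signs of $T$. Changing a sign alters each label of its group with probability $O(1/\sqrt r)$. Since each canary lies in $r$ comparisons, a direct estimate gives only $O(k\sqrt r)$, and we must gain a factor of $r$.

To do so, we let the provider play a smoothed strategy and follow the probability that each point will be a canary. Call a point *exposed* once this probability crosses a small threshold. As long as no point of $T$ is exposed, the strategy barely depends on the labels in $T$. After that, a joint effect of the two signs requires a *second* point of $T$ to matter. A short dialogue exposes few points, so by Lemma 1(a) a point plays this second role in only $O(1)$ of its $r$ comparisons on average.

## 5 Limitations, Discussion and Conclusion

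### 5.1 Applicability of the Result

**Audit protocol.** Theorem 1 places no restriction on the content of the messages or on the auditor's computation. It covers aggregate reports, algebraic checksums and sum-check protocols. It also covers canaries that the provider recognizes with some probability, as in Godinot et al. (2026), since our auditor can simulate this by announcing them.

**Audited groups.** The lower bound uses only parts (a) and (c) of Lemma 1, and the upper bounds use only part (b). Randomness serves only to produce a family with all three.

### 5.2 Discussion

The results suggest two principles for audit design.

1. *The benefit of an oblivious audit depends on the criterion.* For one parity gap, order $1/\varepsilon$ canaries are needed in any case. The large saving appears when the repairs needed for different groups cannot all be made cheaply in the same table.
2. *The saving comes from the commitment.* Proposition 2 uses only that the table is fixed before the audit set is drawn. Query privacy may serve other purposes, such as reusing canaries, but is not needed for this one.

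**Limitations.** Our constants and the exponent $36$ are not optimized, so the result is asymptotic and gives no guidance at practical sample sizes. We do not determine the number of canaries for communication between $\varepsilon^{36}N$ and $N$. The groups are random, and real demographic groups need not satisfy Lemma 1. Finally, our deceptive provider is computationally unbounded. The theorem shows that some computational or trust assumption is necessary, without identifying the weakest one.

### 5.3 Conclusion

For the average parity gap over overlapping groups, a commitment reduces the number of canaries from $\Theta(1/\varepsilon)$ to a constant. Without one, the black-box audit is optimal up to a constant factor until the provider's communication becomes linear in the candidate set. It remains open to determine the full trade-off between canaries and communication, and to find which structured families of groups, such as intersections of attributes, exhibit the same separation.

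## Appendix A: Proof of Lemma 1

(a) Fix $A$ of size $a\le N/s^4$. In each partition, place the points of $A$ one at a time. Each lands in a block already containing a point of $A$ with conditional probability at most $2sa/(N-a)\le4sa/N$. The sum in (a) counts these events among $ar$ placements. The probability that some set of size $a$ violates (a) is therefore at most

$$
\binom Na\binom{ar}{2a}\Big(\frac{4sa}N\Big)^{2a}\le\Big(\frac{4e^3r^2s^2a}N\Big)^a\le10^{-6a}.
$$

The sum over $a\ge1$ is less than $0.01$.

(b) Generate each split by pairing the points of the block at random and tossing a fair coin for each pair. Fix $z$ and a vector $\xi\in\{-1,0,1\}^M$ with support $\mathcal R$. Let $\varphi$ be the minimum in (b), which we may assume positive.

Given the pairings, $s\sum_T\xi_Td_T(z)$ is a sum of independent signs with coefficients of absolute value at most $2$. At most $\min\{s|\mathcal R|,\,r|\operatorname{supp}z|\}\le\varphi Nr$ coefficients are nonzero. By Hoeffding's inequality, the sum exceeds $5N\sqrt{\varphi r}$ with probability at most $e^{-25N/8}$. There are at most $9^N$ pairs $(z,\xi)$, so with probability at least $0.99$ this happens for none of them. Dividing by $sM=Nr/2$ gives the bound $10\sqrt{\varphi/r}\le150\varepsilon\sqrt\varphi$.

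(c) We have $\mathbb E\,e_T\le4s^2\cdot r\cdot2s/(N-1)\le s/100$, and Markov's inequality applies. ∎

## Appendix B: Proof of Lemma 2

Condition on $y_T=(y_{T,0},y_{T,1})$. For $x\in T_a$, the other $r-1$ signs in $\nu_x$ are independent and uniform. Hence

$$
\mathbb E[h(x)\mid y_T]=\tfrac12+\tfrac14y_{T,a}\sin(r^{-1/2})\cos^{r-1}(r^{-1/2})=\tfrac12+\tfrac32\varepsilon\,y_{T,a}.
$$

So $|\mathbb E[d_T\mid y_T]|$ is $3\varepsilon$ if the two signs disagree and $0$ otherwise.

Two labels in $T$ are conditionally independent unless their points share another comparison. Thus $\operatorname{Var}(d_T\mid y_T)\le(2s+e_T)/(4s^2)$. By Lemma 1(c) and Cauchy–Schwarz,

$$
|\mathbb E\,u-3\alpha\varepsilon|\le s^{-1/2}\le0.15\varepsilon.
$$

This gives $\mathbb E\,u\le0.45\varepsilon$ at $\alpha=0.1$ and $\mathbb E\,u\ge2.55\varepsilon$ at $\alpha=0.9$.

Finally, $d_T$ and $d_{T'}$ are independent unless some comparison meets both $T$ and $T'$. Hence $\operatorname{Var}u\le(2sr)^2/M$. By Chebyshev's inequality, $|u-\mathbb E\,u|>\varepsilon/2$ has probability at most $s^5/N<0.01$. ∎

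## Appendix C: Proof of Theorem 2

We may assume that $b\ge1$. Set

$$
\beta=10b,\qquad\theta=\frac1{\beta s^4},\qquad\eta=\frac{\theta}{s^5}=\frac1{10bs^9}.
$$

For a table $g$, let $g^A$ be $g$ with its labels on $A$ flipped, abbreviated to $g^x$ and $g^{xx'}$ for one or two points. Let $g\triangle g'$ be the set on which two tables differ. For a function $\pi$ on $C$, write $\pi(A)=\sum_{x\in A}\pi(x)$.

### C.1 Smoothing the Protocol

**The tree.** Pad the auditor so that it makes exactly $k$ lookups. After the last message, let it announce its coins and the $k$ answers it obtained. This does not change $p^*$. View the extended transcripts as the leaves of a finite binary tree, in which each internal node belongs to the party sending the next bit.

A table $g$ *fits* a leaf $\ell$ if the auditor produces $\ell$ when run on $g$ with the coins and provider bits recorded in $\ell$. Replaying the auditor on the recorded answers determines a set $K_\ell$ of at most $k$ canaries; take $K_\ell=\emptyset$ if no table fits $\ell$. Whether $g$ fits $\ell$ depends only on its labels on $K_\ell$.

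Give $\ell$ the value

$$
\Pr[\text{coins of }\ell]\cdot\big(1+\mathbf 1\{\ell\text{ passes}\}\big)\cdot\mathbf 1\{g\text{ fits }\ell\}+\frac{0.01}{\text{number of leaves}}.
$$

Taking sums at auditor nodes and maxima at provider nodes optimizes over deterministic provider strategies. It therefore gives a root value between $1+p^*(g)$ and $1.01+p^*(g)$.

Now double each leaf value once for every auditor node above it, and call the result $W_\ell(g)$. This turns the sums into averages. At a node $v$ with successors $v',v''$, define

$$
W_v(g)^p=\tfrac12W_{v'}(g)^p+\tfrac12W_{v''}(g)^p, \tag{4}
$$

where $p=1$ at auditor nodes and $p=\beta$ at provider nodes. Put $\Phi_v=\ln W_v$ and $\Phi=\Phi_{\rm root}$. The power mean with exponent $\beta$ lies between $2^{-1/\beta}$ times the maximum and the maximum. A path has at most $b$ provider nodes and $b\ln2/\beta<0.07$, which proves (3).

**A Markov chain with small steps.** Let $P_g$ be the chain that starts at the root and moves from $v$ to a successor $v'$ with probability $\frac12(W_{v'}(g)/W_v(g))^p$. Write $E_g$ for expectation under $P_g$.

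We can make all transition probabilities lie in $[\frac14,\frac34]$, for every $g$, without changing $\Phi$. Replace each internal node $v$ by a path of states $j=0,\dots,2Q$, identifying state $0$ with $v'$, state $Q$ with $v$, and state $2Q$ with $v''$. Set

$$
W_j^p=\Big(1-\frac j{2Q}\Big)W_{v'}^p+\frac j{2Q}W_{v''}^p.
$$

Give each interior state $j$ the exponent $p$ and the successors $j\pm1$. Then (4) still holds. The original values are positive and finite in number, so a large $Q$ gives the claimed probabilities. The resulting finite chain reaches a leaf in finite expected time. From now on, a subscript $t$ denotes evaluation at the state at time $t$.

**Canary probabilities.** Let $\ell$ be the final leaf and define

$$
\pi_v^g(x)=P_g[x\in K_\ell\mid\text{current state }v].
$$

Then $\pi_v^g(C)\le k$, and $\pi_t^g(x)$ is a $P_g$-martingale with final value $0$ or $1$. We use repeatedly that a nonnegative martingale of any of these chains grows by a factor of at most $4$ in one step.

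By (4), the ratio $R_v=W_v(g')/W_v(g)$ satisfies

$$
R_v^p=E_g[R_{\rm next}^p\mid v]. \tag{5}
$$

By Jensen's inequality, $R_t$ is a positive $P_g$-supermartingale. It equals $1$ at every leaf whose canaries avoid $g\triangle g'$. Hence $R_v\ge1-\pi_v^g(g\triangle g')$, and so

$$
\Phi_v(g')\ge\Phi_v(g)-2\pi_v^g(g\triangle g') \tag{6}
$$

whenever $\pi_v^g(g\triangle g')\le\frac12$. At the root, (6) holds for all $g,g'$, because by (3) the range of $\Phi$ has length less than $1$.

### C.2 An Inequality for Four Tables

Fix a comparison $T$, a table $h$, and sets $J_0\subseteq T_0$ and $J_1\subseteq T_1$ with union $J$. Call $h,h^{J_0},h^{J_1},h^J$ the four *corners*. Let $\mathcal G$ be the set of tables obtained from a corner by flipping at most two labels in $T$, so that $|\mathcal G|=O(s^2)$. At a state $v$, define

$$
X_v=\Phi_v(h)-\Phi_v(h^{J_0})-\Phi_v(h^{J_1})+\Phi_v(h^J),
$$

$$
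\Gamma_v(g,x)=\min\Big\{\pi_v^g(x),\ \sum_{x'\in T\setminus\{x\}}\big(\pi_v^g(x')+\pi_v^{g^{x'}}(x')\big)\Big\},
$$

$$
\Lambda_v=\sum_{f\text{ corner}}\ \sum_{x\in J}\big(\Gamma_v(f,x)+\Gamma_v(f^x,x)\big).
$$

The quantity $\Gamma_v(g,x)$ is large only if both $x$ and another point of $T$ matter.

**Lemma 3.** *If (6) holds at $v$ for all $g,g'\in\mathcal G$, then $|X_v|\le12\Lambda_v$.*

*Proof.* Drop the subscript $v$, and put $\phi=\Phi_v/2$ and $\xi=|X|/4$. Suppose that $\xi>3\Lambda$, and set $\delta=\xi-\Lambda>2\Lambda$.

The corners form a square with two edges in each direction. In each direction, $\phi$ changes by at least $\xi$ along one of the two edges. These edges meet, so some corner $f$ satisfies $|\phi(f^{J_a})-\phi(f)|\ge\xi$ for both $a=0$ and $a=1$. This first step is familiar from the study of second-level Fourier coefficients (cf. Talagrand 1996).

For any corner $g$, let $x^*$ maximize $\pi^g$ on $J_a$. Every other $x\in J_a$ has $\Gamma(g,x)=\pi^g(x)$, so

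$$
\pi^g(J_a\setminus\{x^*\})\le\Lambda. \tag{7}
$$

Each direction $a$ is now of one of two types.

- *Decreasing:* $\phi(f^{J_a})\le\phi(f)-\xi$. Then (6) gives $\pi^f(J_a)\ge\xi$. By (7), some $x_a\in J_a$ has $\pi^f(x_a)\ge\delta$.
- *Increasing:* $\phi(f^{J_a})\ge\phi(f)+\xi$. Let $x_a$ maximize $\pi^{g}$ on $J_a$ for $g=f^{J_a}$. By (6) and (7), $\phi(f^{x_a})\ge\phi(f^{J_a})-\Lambda\ge\phi(f)+\delta$. Applying (6) again gives $\pi^{f^{x_a}}(x_a)\ge\delta$.

If some direction $a$ is decreasing, then $\Gamma(f,x_a)\ge\delta>\Lambda$ whatever the type of the other direction. This is impossible, so both are increasing.

Write $x=x_0$ and $x'=x_1$. Since $\Gamma(f^x,x)\le\Lambda<\pi^{f^x}(x)$, we have

$$
\pi^{f^x}(x')+\pi^{f^{xx'}}(x')\le\Lambda.
$$

Symmetrically, $\pi^{f^{xx'}}(x)\le\Lambda$. Apply (6) from $f^x$ to $f^{xx'}$, and then from $f^{xx'}$ to $f$:

$$
\phi(f)\ge\phi(f^x)-\pi^{f^x}(x')-\pi^{f^{xx'}}(x')-\pi^{f^{xx'}}(x)\ge\phi(f^x)-2\Lambda.
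$$

This contradicts $\phi(f^x)\ge\phi(f)+\delta$. ∎

### C.3 The Contribution of One Comparison

Let $L_t(g',g)$ be the probability of the path up to time $t$ under $P_{g'}$, divided by its probability under $P_g$. Define

$$
\bar\pi_t^g(x)=\pi_t^g(x)+L_t(g^x,g)\,\pi_t^{g^x}(x).
$$

This is a nonnegative $P_g$-martingale whose final value is either $0$ or at least $1$.

Let $\sigma=\sigma(T,g)$ be the first time at which $\max_{x\in T}\pi_t^g(x)\ge\eta$, with $\sigma=\infty$ if there is none. For $x\in T$, put

$$
\bar\Gamma_t(g,x)=\min\{\pi_t^g(x),\ \bar\pi_t^g(T\setminus\{x\})\},
\qquad
\Psi_T(g,x)=E_g\big[\mathbf 1\{\sigma<\infty\}\,\bar\Gamma_\sigma(g,x)\big].
$$

Note that $\Psi_T(g,x)$ does not depend on $J_0$ or $J_1$. Finally, let $w_t=\sum_{g\in\mathcal G}\pi_t^g(T)$.

**Lemma 4.** *At the root,*

$$
|X_0|\le96\sum_{f\text{ corner}}\ \sum_{x\in J}\big(\Psi_T(f,x)+\Psi_T(f^x,x)\big)+O(s^{-4}w_0).
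$$

*Proof.* Let $\tau$ be the first time at which $w_t\ge\theta$ or a leaf is reached. At a leaf $w$ is an integer, so either $w_\tau\ge\theta$ or $w_\tau=0$. If $\tau>0$, then $w_t\le4\theta\le\frac12$ for all $t\le\tau$. In all cases, (6) holds on $\mathcal G$ at every time $t\le\tau$.

Let $\mathcal E$ be the event that $L_\tau(g,h)\in[\frac12,2]$ for all $g\in\mathcal G$.

*Step 1: moving from the root to time $\tau$.* We claim that

$$
|X_0|\le E_h\big[\mathbf 1_{\mathcal E}|X_\tau|\big]+O(s^{-4}w_0). \tag{8}
$$

This is trivial if $\tau=0$, so assume that $\tau>0$. Fix $g\in\mathcal G\setminus\{h\}$ and let $\Delta_t=\Phi_t(g)-\Phi_t(h)$. At a state $v$, let $V_v$ be the $P_h$-variance of the next value of $\Delta$. Let $\mathrm{KL}_v$ be the relative entropy of the transition law of $P_h$ with respect to that of $P_g$.

The two possible next values of $\Delta$ differ by at most $(16V_v/3)^{1/2}$. The definition of the chains, identity (5) and Hoeffding's lemma give

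$$
0\le\mathrm{KL}_v=p\big(\Delta_v-E_h[\Delta_{\rm next}\mid v]\big)\le p^2V_v. \tag{9}
$$

In particular, $\Delta_t$ is a $P_h$-supermartingale. By (6), we have $-2\pi_t^h(T)\le\Delta_t\le2\pi_t^g(T)$ for $t\le\tau$. Hence $\Delta_t+2\pi_t^h(T)$ and $2\pi_t^h(T)$, stopped at $\tau$, are supermartingales with values in $[0,8\theta]$ and initial values at most $2w_0$.

For any supermartingale $Y$ with values in $[0,B]$, the expected sum of the conditional variances is at most $2BY_0$. Indeed, $\psi(z)=2Bz-z^2$ is nonnegative and increasing on $[0,B]$, so each step lowers the expectation of $\psi(Y)$ by at least the conditional variance. Since $\Delta$ is the difference of our two supermartingales,

$$
E_h\sum_{t<\tau}V_t=O(\theta w_0).
$$

Summing (9) along the path, and using the chain rule for the relative entropy of the stopped paths, yields

$$
0\le\Delta_0-E_h\Delta_\tau=O(\beta\theta w_0),
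\qquad
E_h[-\ln L_\tau(g,h)]=O(\beta^2\theta w_0).
$$

As $X$ is a signed sum of three such differences $\Delta$, the first estimate gives $|X_0|\le E_h|X_\tau|+O(\beta\theta w_0)$.

For the second, note that $E_hL_\tau(g,h)=1$, and that the nonnegative function $z-1-\ln z$ is at least $\frac16$ outside $[\frac12,2]$. A union bound over $\mathcal G$ gives $P_h[\mathcal E^c]=O(s^2\beta^2\theta w_0)$. Moreover, $|X_\tau|\le16\theta$ by (6). Since $\beta\theta=s^{-4}$, claim (8) follows.

*Step 2: bounding the value at time $\tau$.* By Lemma 3, $|X_\tau|\le12\Lambda_\tau$. Consider one of the at most $16s$ terms $\Gamma_\tau(g,x)$ of $\Lambda_\tau$, and let $\sigma=\sigma(T,g)$.

If $\tau<\sigma$, then $\Gamma_\tau(g,x)\le\eta\,\mathbf 1\{w_\tau\ge\theta\}\le s^{-5}w_\tau$. Changing measure separately in each summand of $w_\tau$ gives

$$
E_h[\mathbf 1_{\mathcal E}w_\tau]\le2\sum_{g'\in\mathcal G}E_{g'}\pi_\tau^{g'}(T)=2w_0.
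$$

If $\tau\ge\sigma$ and $\mathcal E$ holds, then $L_\tau(g^{x'},g)\ge\frac14$ for all $x'\in T$. Hence $\Gamma_\tau(g,x)\le4\bar\Gamma_\tau(g,x)$. The process $\bar\Gamma_t(g,x)$ is a minimum of two $P_g$-martingales, so it is a supermartingale, and it is bounded. Changing measure to $P_g$ and applying optional stopping, we obtain

$$
E_h\big[\mathbf 1_{\mathcal E}\mathbf 1\{\sigma\le\tau\}\Gamma_\tau(g,x)\big]
\le8E_g\big[\mathbf 1\{\sigma\le\tau\}\bar\Gamma_\tau(g,x)\big]\le8\Psi_T(g,x).
$$

Summing over the terms and using (8) proves the lemma. ∎

### C.4 Summing over Comparisons

This step uses the bound on $b$ and Lemma 1(a).

**Lemma 5.** *For every table $g$,*

$$
\sum_T\sum_{x\in T}\Psi_T(g,x)\le20\,\bar\pi_0^g(C)+k.
$$

*Proof.* Drop the superscript $g$ and write $\sigma_T=\sigma(T,g)$. When $\sigma_T$ is finite, let $x_T$ maximize $\pi_{\sigma_T}$ on $T$. At time $\sigma_T$,

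$$
\sum_{x\in T}\bar\Gamma(g,x)\le2\sum_{x\in T\setminus\{x_T\}}\min\{\pi(x_T),\bar\pi(x)\}. \tag{10}
$$

Indeed, for $x\ne x_T$ we have $\bar\Gamma(g,x)\le\pi(x)\le\min\{\pi(x_T),\bar\pi(x)\}$. For $x=x_T$ we use the subadditivity of $z\mapsto\min\{\pi(x_T),z\}$.

*Comparisons with $\sigma_T=0$.* At most $k/\eta$ points have $\pi_0(x)\ge\eta$. The union $A$ of these comparisons thus has size at most $2srk/\eta\le N/s^4$. Let $A_\lambda=\{x\in A:\bar\pi_0(x)>\lambda\}$. By (10), the inequality $\pi\le\bar\pi$ and Lemma 1(a), their total contribution is at most

$$
2\int_0^\infty\sum_T(|T\cap A_\lambda|-1)_+\,d\lambda\le4\int_0^\infty|A_\lambda|\,d\lambda\le4\bar\pi_0(C).
$$

*Comparisons with $0<\sigma_T<\infty$.* Define the random sets

$$
I=\{x:\sup_t\pi_t(x)\ge\eta\}\ \subseteq\ \bar I=\{x:\sup_t\bar\pi_t(x)\ge\eta\}.
$$

Doob's maximal inequality gives $E_g|I|\le k/\eta$ and $E_g|\bar I|\le\bar\pi_0(C)/\eta$. Given the path up to the time at which a point enters $I$, the same inequality bounds the expected number of points entering then or later by $k/\eta$. Hence

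$$
E_g|I|^2\le2(k/\eta)^2.
$$

Since $\sigma_T>0$, we have $\pi_{\sigma_T}(x_T)\le4\eta$. Furthermore, for every $x$,

$$
\min\{4\eta,\bar\pi_{\sigma_T}(x)\}\le4\eta\,P_g[x\in\bar I\mid\text{path up to }\sigma_T].
$$

This is clear if $\bar\pi_{\sigma_T}(x)\ge\eta$. Otherwise, the martingale either later reaches $[\eta,4\eta]$ or stays below $\eta$ and ends at $0$, and the bound follows by optional stopping.

As $x_T\in I$, inequality (10) shows that these comparisons contribute at most $8\eta\,E_gZ$, where

$$
Z=\sum_{T:\,T\cap I\ne\emptyset}(|T\cap\bar I|-1).
$$

The comparisons meeting $I$ cover at most $2sr|I|$ points. If $2sr|I|\le N/s^4$, we apply Lemma 1(a) to the covered part of $\bar I$ and get $Z\le2|\bar I|$. Otherwise, $Z\le2sr|I|\le(2sr|I|)^2s^4/N$. Therefore

$$
8\eta\,E_gZ\le16\bar\pi_0(C)+\frac{64s^6r^2k^2}{\eta N}\le16\bar\pi_0(C)+\frac{s^{17}bk^2}N.
$$

The last term is at most $k$, because $b\le N/s^{18}$ and $k\le s$. ∎

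### C.5 Completing the Proof

Fix a comparison $T$, the variables $U$, and all signs other than $y_T$. The four values of $y_T$ produce four tables. They are corners in the sense of Section C.2, with $J_a$ the set of points of $T_a$ whose label changes with $y_{T,a}$. Write $X_0^T$ and $w_0^T$ for the corresponding quantities at the root. Differentiating the product law of the signs, as in the Margulis–Russo formula, gives

$$
\Big|\frac d{d\alpha}\mathbb E_{\mu_\alpha}\Phi\Big|\le\frac12\sum_T\mathbb E|X_0^T|. \tag{11}
$$

Let $f$ be the corner associated with a fixed value of $y_T$. Three facts hold for every table $g$.

1. We have $\Pr[f=g]\le20\mu_\alpha(g)$, because each value of $y_T$ has probability at least $1/20$.
2. We have $\mu_\alpha(g^x)\le3\mu_\alpha(g)$ for every $x$, because given the signs the labels are independent with means in $[\frac14,\frac34]$.
3. We have $\Pr[x\in J\mid f=g]\le2/\sqrt r$. Given the signs and $f$, the variable $U_x$ is uniform on an interval of length at least $\frac14$. The event $x\in J$ confines it to an interval of length at most $1/(2\sqrt r)$.

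It follows that

$$
\mathbb E\Big[\mathbf 1\{x\in J\}\big(\Psi_T(f,x)+\Psi_T(f^x,x)\big)\Big]\le\frac{160}{\sqrt r}\,\mathbb E_{g\sim\mu_\alpha}\Psi_T(g,x).
$$

Facts 1 and 2 also give $\mathbb E\,w_0^T=O(s^2)\,\mathbb E_{g\sim\mu_\alpha}\pi_0^g(T)$. Every point lies in $r$ comparisons, so $\sum_T\mathbb E\,w_0^T=O(s^2rk)$. Finally, Fact 2 gives

$$
\mathbb E_{g\sim\mu_\alpha}\bar\pi_0^g(C)=\sum_x\mathbb E_{g\sim\mu_\alpha}\big[\pi_0^g(x)+\pi_0^{g^x}(x)\big]\le4k.
$$

Inserting Lemma 4 into (11) and then applying Lemma 5, we conclude that

$$
\Big|\frac d{d\alpha}\mathbb E_{\mu_\alpha}\Phi\Big|
=O\Big(\frac1{\sqrt r}\Big)\,\mathbb E_{g\sim\mu_\alpha}\big[20\bar\pi_0^g(C)+k\big]+O\Big(\frac{rk}{s^2}\Big)
=O\Big(\frac k{\sqrt r}\Big).\qquad∎
$$
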